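# Admissible and Rate-Optimal Evidence Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the log-evidence of a latent variable model from $K$ importance weights is a basic task in variational inference. The standard importance weighted (IWAE) bound has a gap of order $1/K$ even for bounded weights. Known corrections with faster rates give up either the guarantee of being a bound or the fixed sample budget. We show that neither sacrifice is necessary. We give an explicit statistic that exceeds the IWAE statistic on every non-constant sample and remains a lower bound in expectation. Its gap is $O(K^{1-p})$ when the weights have $p$ moments and exponentially small when they are bounded, and its asymptotic variance is unchanged. No other bound improves on it for all models. Among bounds with bounded expected overshoot, it is optimal on each individual model, up to a constant factor in the gap and a logarithmic factor in the sample size. We also determine the minimax gap without the overshoot restriction, up to logarithms, and give an application to mutual information.

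## 1 Introduction and related literature

Latent variable models are commonly trained and compared through their log-evidence $\log Z=\log\int p(x,z)\,dz$. This quantity is rarely tractable. Variational methods draw $z_1,\dots,z_K$ independently from a proposal $q$, form the weights $W_i=p(x,z_i)/q(z_i)$, and compute a statistic whose expectation is at most $\log Z$. The inequality matters because the model and the proposal are then optimized, and an optimizer can exploit any upward bias.

The standard statistic is the logarithm of the average weight, introduced by Burda et al. [2] for importance weighted autoencoders (IWAE). Its expectation increases with $K$ [2, 16]. Under moment conditions, its distance from $\log Z$ is asymptotic to $\operatorname{Var}(W/Z)/(2K)$ [5, 7, 14, 18]. Lighter tails do not improve this rate.

Several methods obtain a smaller bias. Nowozin's jackknife estimators [18] achieve any fixed polynomial rate under sufficient moment conditions, but they are not guaranteed to be lower bounds. Randomized telescoping sums [13, 21] are unbiased but use an unbounded number of samples. Truncated at $K$ samples, they return the IWAE bound in expectation. Antithetic and stratified bounds [8] change the sampling scheme, and their gains depend on the structure of the integrand. Sample recycling [3] reduces the bias of self-normalized averages without providing a bound on $\log Z$.

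This leaves a basic question: *how tight can an evidence lower bound based on $K$ independent weights be?* To our knowledge, it was not known whether any such bound is tighter than IWAE for every model, or whether the rates of the jackknife are compatible with being a bound.

**Our main contribution** is to answer both questions affirmatively and to prove matching limits. The IWAE statistic can be written as
$$\mathbb E\max_i(\log w_i+g_i)-\mathbb E\max_i g_i$$
with independent Gumbel variables $g_i$. We replace these by exponential variables and call the result the *priority bound*, after priority sampling [9]. It dominates IWAE sample by sample, cannot itself be dominated, and has the rates in Table 1.

The perturbation itself is not new. It appears when the Gumbel process of A* sampling [15] is stopped after $K$ points, and early stopping of such processes has been used to bound partition functions [12]. Validity and monotonicity in $K$ follow from that construction. In differential privacy, the same change of noise turns the exponential mechanism into permute-and-flip [6, 17], which has better expected utility and is Pareto optimal for private selection. Our contributions are the comparison with IWAE, the rates and the optimality theorems.

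Three further ideas are related. Tails of the density ratio govern importance sampling [4] and approximate rejection sampling [1], and our lower bound uses a similar truncation. Grassberger [11] gave corrections to the logarithm with exponentially small bias for count data. Chebyshev polynomials, which we use in Theorem 5, are a standard tool in functional estimation [22].

Section 2 defines the bound and states the results. Section 3 evaluates it on an example, Section 4 gives applications, and Section 5 concludes. Full proofs are in the appendix.

## 2 Priority bound and convergence results

Let $\mathcal W$ be the set of laws of a weight $W>0$ with $Z=\mathbb EW<\infty$ and $\mathbb E|\log W|<\infty$. Let $W_1,\dots,W_K$ be independent copies of $W$. We write
$$R=W/Z,\qquad \Delta=-\mathbb E\log R,\qquad \tau(L)=\mathbb E(R-L)_+ .$$
In a latent variable model, $R$ is the ratio of the posterior to the proposal and $\Delta$ is the gap of the classical one-sample bound.

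**Definition 1 ($K$-sample bound).** A measurable function $G:(0,\infty)^K\to\mathbb R$ is a *$K$-sample bound* if, for every law in $\mathcal W$, the expectation $\mathbb EG(W_1,\dots,W_K)$ exists in $[-\infty,\infty)$ and
$$\operatorname{gap}(G):=\log Z-\mathbb EG\ \ge\ 0 .$$

For $w\in(0,\infty)^K$, let $\bar w$ be the average of its entries and let $\omega_i=w_i/(K\bar w)$. The IWAE statistic is $I_K(w)=\log\bar w$. The **priority bound** is
$$F_K(w):=\mathbb E_\xi\max_{i\le K}(\log w_i+\xi_i)-H_K,$$
where the $\xi_i$ are independent standard exponential variables and $H_K=\sum_{j\le K}1/j$. For example, $F_1(w)=\log w$, and
$$F_2(w_1,w_2)=\log w_1-\frac{w_1-w_2}{2w_1}\qquad\text{for } w_1\ge w_2 .$$

### 2.1 Convergence rates for the gap

The analysis rests on two integral formulas. Define
$$h_\omega(t)=(1-t/K)_+^K-\prod_{i}(1-t\omega_i)_+,\qquad \varphi(t)=\mathbb E(1-tR)_+,\qquad \psi(t)=(1-t)_+ .$$

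**Proposition 1.** *For every $w$ and every law in $\mathcal W$,*
$$F_K(w)-I_K(w)=\int_0^\infty h_\omega(t)\,\frac{dt}{t}\ \ge\ 0,\tag{1}$$
$$\operatorname{gap}(F_K)=\int_0^\infty\big[\varphi(t)^K-\psi(t)^K\big]\frac{dt}{t}\ \ge\ 0.\tag{2}$$
*The inequality in (1) is strict unless all $w_i$ are equal. Moreover, $\mathbb EF_K$ is nondecreasing in $K$.*

*Proof sketch (full proof in Appendix A.1).* Both formulas compare survival functions of minima of scaled uniform variables. The first integrand is nonnegative by the AM–GM inequality, and the second by Jensen's inequality. ∎

Thus $\mathbb EI_K<\mathbb EF_K\le\log Z$ whenever $K\ge2$ and $W$ is not constant. The next result quantifies the improvement.

**Theorem 1 (Rates of the gap).** *For every law in $\mathcal W$ and every $L\ge1$,*
$$\operatorname{gap}(F_K)\le-\log\big(1-\tau(L)\big)+(\Delta+\log L)\Big(1-\frac{1-\tau(L)}{L}\Big)^{K-1}.\tag{3}$$
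*In particular, the gap tends to zero.*

*Suppose further that $\tau(L)\le AL^{1-p}$ for all $L\ge1$, where $p>1$ and $A\ge1$. This holds if $\mathbb ER^p\le A$. Then, for $K\ge2$ and $L_0=(2A)^{1/(p-1)}$,*
$$\operatorname{gap}(F_K)\le 4^p\,\Gamma(p)\,A\,K^{1-p}+(\Delta+\log L_0)\,e^{-(K-1)/(2L_0)}.\tag{4}$$

*Proof sketch (full proof in Appendix A.2).* The function $r\mapsto(1-tr)_+$ is linear up to $r=1/t$, so only ratios above $1/t$ contribute to $\varphi-\psi$. The $K$th power suppresses values of $t$ much larger than $1/K$. ∎

**Table 1.** Gap as $K\to\infty$ for a fixed non-degenerate law.

| | $\tau(L)\asymp L^{1-p}$, $p>2$ | $\log R$ normal with variance $\sigma^2$ | $R\le L$ |
|---|---|---|---|
| IWAE | $\Omega(K^{-1})$ | $\Omega(K^{-1})$ | $\Omega(K^{-1})$ |
| Priority bound (Theorem 1) | $O(K^{1-p})$ | $\le e^{-(1+o(1))\log^2K/(2\sigma^2)}$ | $O((1-1/L)^K)$ |
| Any bound with bounded overshoot (Theorem 4) | $\Omega(K^{1-p})$ | $\ge e^{-(1+o(1))\log^2K/(2\sigma^2)}$ | – |

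### 2.2 Tail bounds and practical evaluation

A bound in expectation is of little use if it often takes values far above $\log Z$. We define the *overshoot* of $G$ as $\sup_{\mathcal W}\mathbb E(G-\log Z)_+$. Below, $\gamma$ is Euler's constant.

**Theorem 2 (Tail bounds and fluctuations).** *For every $w$,*
$$0\le F_K(w)-I_K(w)\le\min\{1-\gamma,\ \|\omega\|_2^2\}.$$
*Consequently, $\mathbb P(F_K\ge\log Z+b)\le e^{1-\gamma-b}$ for all $b$, and the overshoot of $F_K$ is less than $1$. If $\mathbb ER^2<\infty$, then $K\,\mathbb E(F_K-I_K)^2\to0$ and*
$$\sqrt K\,(F_K-\log Z)\Rightarrow\mathcal N(0,\operatorname{Var}R).$$

*Proof sketch (full proof in Appendix A.3).* We bound $h_\omega$ pointwise and integrate. The remaining claims then follow from the corresponding properties of $I_K$. ∎

The bound requires no model evaluations beyond those of IWAE. With $M=\max_iw_i$, identity (7) in the appendix gives
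$$F_K(w)=\log M+\int_0^1\Big[(1-t)^K-\prod_i(1-tw_i/M)\Big]\frac{dt}{t}.$$
The integrand is a polynomial of degree less than $K$. Gauss–Legendre quadrature with $\lceil K/2\rceil$ nodes therefore evaluates it exactly in $O(K^2)$ operations.

There is also an $O(K)$ version. Draw a standard exponential variable $T$ and return $I_K(w)+e^Th_\omega(T)/T$. By (1), this has conditional expectation $F_K(w)$. By (11), the added term lies in $[0,\|\omega\|_2]$.

### 2.3 Optimality of the priority bound

Call a $K$-sample bound *admissible* if no other $K$-sample bound has a gap at most as large on every law and strictly smaller on some law. Proposition 1 shows that IWAE is inadmissible for every $K\ge2$.

**Theorem 3 (Admissibility).** *Let $G$ be a $K$-sample bound with $\operatorname{gap}(G)\le\operatorname{gap}(F_K)$ for every finitely supported law. Then the average of $G$ over permutations of its arguments equals $F_K$. In particular, $F_K$ is admissible.*

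*Proof sketch (full proof in Appendix A.4).* If a law puts mass $1-O(\varepsilon)$ on its largest atom, the gap of $F_K$ is $O(\varepsilon^K)$. Matching this order determines a symmetric statistic on every tuple that contains that atom. ∎

The next result applies to each law separately, so the competitor may be designed for the law in question.

**Theorem 4 (Lower bound for every law).** *Let $K\ge2$ and $B\ge1$, and let $G$ be a $K$-sample bound with overshoot at most $B$. For every law in $\mathcal W$,*
$$\operatorname{gap}(G)\ \ge\ \tfrac12\,\mathbb E\big[R\,\mathbf 1\{R>20BK\}\big]\ \ge\ \tfrac12\,\tau(20BK).$$

*Proof sketch (full proof in Appendix A.5).* When no large weight is observed, $G$ is constrained by its validity for the law with the tail removed. When one is observed, the overshoot condition limits how much $G$ can compensate. ∎

**Corollary 1.** *Suppose that such a $G$ has gap at most $\varepsilon\in(0,1/4]$ on some law, and put $L=20BK$. On the same law, $\operatorname{gap}(F_N)\le4\varepsilon$ for all*
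$$N\ge1+2L\log\frac{\Delta+\log L}{\varepsilon}.$$

*Proof.* Theorem 4 gives $\tau(L)\le2\varepsilon\le1/2$. The two terms in (3) are then at most $3\varepsilon$ and $\varepsilon$. ∎

### 2.4 Discussion: assumptions and summary

The overshoot condition in Theorem 4 cannot be dropped, and we can say how much is gained without it. Call a bound *proper* if $\mathbb EG\ge\log a$ for every finitely supported law with smallest atom $a$. This excludes very little: every bound at least as tight as the classical one-sample bound is proper.

**Theorem 5 (Minimax gaps).** *Fix $p>1$, $A\ge2$ and $B\ge1$. For $K\ge2$, consider the worst-case gap over laws with $\mathbb ER^p\le A$ and $\Delta\le A$.*

1. *Its infimum over $K$-sample bounds with overshoot at most $B$ is $\Theta(K^{1-p})$, and $F_K$ attains this order.*
2. *Its infimum over proper $K$-sample bounds is $O(K^{2(1-p)})$ and $\Omega\big((K^2\log K)^{1-p}\big)$.*

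*Proof sketch (full proof in Appendix A.6).* Formula (2) stays nonnegative when $x^K$ is replaced by any polynomial that increases from $0$ to $1$ on $[0,1]$. A polynomial of degree $K$ can concentrate its increase within distance $K^{-2}$ of $1$. Markov's inequality for polynomials gives the converse. ∎

The overshoot of the bounds attaining part 2 must grow with $K$, so we regard them as mainly of theoretical interest.

In summary, the priority bound is **valid** and **tighter than IWAE** on all of $\mathcal W$, and it improves the order of the gap once the weights have more than two moments. It does not repair a poor proposal, since it adds at most $1-\gamma\approx0.42$ nats. By Theorem 4, every bound with bounded overshoot retains a constant gap when a constant fraction of the posterior mass has $R\gg K$.

## 3 Evaluation on a solvable example

Let the proposal be uniform on $(0,1)$ and let the posterior have density $2z$, so that $R$ is uniform on $(0,2)$. Then $\varphi(t)=1-t$ for $t\le1/2$ and $\varphi(t)=1/(4t)$ for $t\ge1/2$. By (2),
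$$\operatorname{gap}(F_K)\le\int_{1/2}^\infty(4t)^{-K}\frac{dt}t=\frac{2^{-K}}K .$$

For IWAE, the inequality $x-1-\log x\ge(1-\log2)(x-1)^2$ on $(0,2]$ gives
$$\operatorname{gap}(I_K)=\mathbb E[\bar R-1-\log\bar R]\ge\frac{1-\log 2}{3K}>\frac1{10K}.$$

Sixteen samples bring the gap of the priority bound below $10^{-6}$, whereas IWAE needs more than $10^5$. This comparison concerns the expected objectives. A single evaluation of either statistic fluctuates on the scale $K^{-1/2}$, but these fluctuations average out over data points and optimization steps, while the gap does not.

## 4 Applications: learning, upper bounds, and mutual information

**Learning.** As an expected maximum, $F_K$ is convex in the log-weights. Its derivative with respect to $\log w_i$ is the probability that $i$ maximizes $\log w_i+\xi_i$. These probabilities replace $\omega_i$ in the reparameterized IWAE gradient.

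Let $\ell(\theta)$ be the average log-evidence of a dataset, and suppose that $(\hat\theta,\hat q)$ maximizes the average of $\mathbb EF_K$. Validity gives
$$\ell(\hat\theta)\ge\sup_{\theta,q}\big[\ell(\theta)-\overline{\operatorname{gap}}_{\theta,q}(F_K)\big],$$
where the bar denotes the average over the dataset. The tail conditions of Theorem 1 are therefore needed only at one good pair $(\theta,q)$. An estimator that is not a bound also needs control of its upward bias across the parameter space.

**Upper bounds.** Suppose that $z_1$ is drawn from the posterior and the other samples from the proposal, so that $W_1$ is size-biased. Write $\mathbb E^*$ for the corresponding expectation. Then $\mathbb E^*I_K\ge\log Z$, and this bound can also be tightened.

**Proposition 2.** *For $K\ge2$, let*
$$F_K^+(w)=I_K(w)-\int_0^\infty h_\omega(t)\,\frac{dt}{t^2}\ \le\ I_K(w).$$
*For every positive weight with finite mean and every $p\ge2$,*
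$$0\le\mathbb E^*F_K^+-\log Z\le C_p\,\mathbb E[R^p]\,K^{1-p},$$
*where $C_p$ depends only on $p$.*

The proof is in Appendix A.7.

**Mutual information.** Let $(X_1,Y)$ have finite mutual information and a known positive likelihood $p(y|x)$. Let $X_2,\dots,X_K$ be independent draws from the marginal of $X_1$, and put $W_i=p(Y|X_i)$. The InfoNCE bound with known likelihood [19], also used in experimental design [10], is $\mathbb E[\log W_1-I_K]$. Rubenstein et al. [20] identify its gap with the expected KL divergence from a random mixture to its mean, and bound it by $O(1/K)$ under a second moment condition.

Applying Proposition 2 conditionally on $Y$ shows that $\mathbb E[\log W_1-F_K^+]$ lies between InfoNCE and $I(X_1;Y)$. For every $p\ge2$, its gap is at most
$$C_p\,K^{1-p}\;\mathbb E\Big[\big(p(Y|X_2)/p(Y)\big)^p\Big].$$
We do not claim validity when the likelihood is replaced by an arbitrary learned critic.

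## 5 Conclusion

The importance weighted bound is inadmissible, and its $1/K$ gap is not a necessary cost of being a lower bound. The priority bound improves on it using the same weights. It is admissible, and it is nearly optimal on every law among bounds with bounded overshoot. Our results are theoretical. The effect of the new objective on gradient noise and on trained models remains to be studied.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For positive random variables $V,V'$ with integrable logarithms, Fubini's theorem gives
$$\mathbb E\log V-\mathbb E\log V'=\int_0^\infty\big[\mathbb P(V>t)-\mathbb P(V'>t)\big]\frac{dt}t.\tag{5}$$
The variables $U_i=e^{-\xi_i}$ are uniform on $(0,1)$. Put $V_w=\min_iU_i/w_i$. Then
$$F_K(w)=-\mathbb E\log V_w-H_K,\qquad \mathbb P(V_w>t)=\prod_i(1-tw_i)_+.\tag{6}$$
Since $\mathbb E\max_i\xi_i=H_K$, we have $F_K(x,\dots,x)=\log x$. Hence, for every $x>0$,
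$$F_K(w)-\log x=\int_0^\infty\Big[(1-tx)_+^K-\prod_i(1-tw_i)_+\Big]\frac{dt}t.\tag{7}$$

**Comparison with IWAE.** Taking $x=\bar w$ in (7) and rescaling $t$ gives the identity in (1). If some $t\omega_i\ge1$, the product in $h_\omega(t)$ vanishes. Otherwise its factors are positive and have average $1-t/K$, so AM–GM applies. In both cases $h_\omega(t)\ge0$. If $w$ is not constant, AM–GM is strict for $0<t<1$.

**Validity.** For a random vector $\mathbf W=(W_1,\dots,W_K)$, the variable $\log V_{\mathbf W}$ is integrable. Independence gives $\mathbb P(V_{\mathbf W}>t)=(\mathbb E(1-tW)_+)^K$. Applying (5) to $V_{\mathbf W}$ and $V_{(Z,\dots,Z)}$ yields
$$\operatorname{gap}(F_K)=\int_0^\infty\Big[\big(\mathbb E(1-tW)_+\big)^K-(1-tZ)_+^K\Big]\frac{dt}t.\tag{8}$$
Rescaling $t$ gives (2). The function $r\mapsto(1-tr)_+$ is convex and $\mathbb ER=1$, so $\varphi\ge\psi\ge0$.

**Monotonicity.** We use the Poisson construction underlying [15]. Let $S_1<S_2<\cdots$ be the arrival times of a unit-rate Poisson process independent of the weights. The ratios $S_i/S_{K+1}$, $i\le K$, are distributed as uniform order statistics, and $\mathbb E\log S_{K+1}=H_K-\gamma$. Since the weights are i.i.d.,
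$$\mathbb E\max_{i\le K}\log(W_i/S_i)=(\mathbb EF_K+H_K)-(H_K-\gamma)=\mathbb EF_K+\gamma.$$
The left side is nondecreasing in $K$. ∎

### A.2 Proof of Theorem 1

The function $\varphi$ is nonincreasing. Since $(1-y)_+=1-y+(y-1)_+$,
$$\varphi(t)=1-t+t\,\tau(1/t).$$
Also $\tau(L)=1-\mathbb E\min(R,L)<1$.

For $K=1$, formula (2) reads $\int_0^\infty(\varphi-\psi)\,dt/t=\Delta$. Thus $\int_{1/L}^\infty\varphi\,dt/t\le\Delta+\log L$, and
$$\int_{1/L}^\infty\varphi(t)^K\frac{dt}t\le(\Delta+\log L)\,\varphi(1/L)^{K-1}.\tag{9}$$
This is the second term of (3).

Put $x=1-\tau(L)$. For $t\le1/L$ we have $\varphi(t)\le1-tx$. The part of (2) over $(0,1/L]$ is therefore at most
$$\int_0^\infty\big[(1-tx)_+^K-(1-t)_+^K\big]\frac{dt}t=-\log x,$$
where the integrand is nonnegative and the equality is (7). This proves (3). Taking $L=\sqrt K$ shows that the gap tends to zero.

Next, $(R-L)_+\le R^pL^{1-p}$, so $\mathbb ER^p\le A$ implies the stated tail condition. Under that condition,
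$$\varphi(t)-\psi(t)\le At^p\quad\text{and}\quad\varphi(t)\le1-t/2\qquad\text{for }0<t\le1/L_0.\tag{10}$$
Using $\varphi^K-\psi^K\le K\varphi^{K-1}(\varphi-\psi)$, the part of (2) over $(0,1/L_0]$ is at most
$$KA\int_0^\infty t^{p-1}e^{-(K-1)t/2}\,dt=KA\,\Gamma(p)\Big(\frac2{K-1}\Big)^p\le4^p\,\Gamma(p)\,AK^{1-p}.$$
Adding (9) with $L=L_0$ proves (4). ∎

**Entries of Table 1.** For bounded ratios, use (3) with $\tau(L)=0$. For polynomial tails, use (4) and Theorem 4. In the log-normal case,
$$\mathbb E[R\,\mathbf 1\{R>L\}]=\mathbb P\big(\mathcal N(\sigma^2/2,\sigma^2)>\log L\big)=e^{-(1+o(1))\log^2L/(2\sigma^2)}.$$
The upper bound follows from (3) with $L=K/\log^3K$, and the lower bound from Theorem 4.

In all three cases $R$ has finite variance. The nonnegative variable $K(\bar R-1-\log\bar R)$ then converges in law to $\tfrac12\operatorname{Var}(R)\,\chi_1^2$. Fatou's lemma gives $\liminf K\operatorname{gap}(I_K)\ge\operatorname{Var}(R)/2$.

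### A.3 Proof of Theorem 2

We use $(1-t/K)_+^K\le e^{-t}$ and the inequality $\prod_i(1-y_i)_+\ge(1-\sum_iy_i)_+$ for $y_i\ge0$. Together they give $h_\omega(t)\le e^{-t}-(1-t)_+$. By (1) and (5),
$$F_K-I_K\le\mathbb E\log\xi_1-\mathbb E\log U_1=1-\gamma.$$

For $y\ge0$ we also have $(1-y)_+\ge e^{-y}(1-y^2)_+$, because $1+y\le e^y$. Hence $\prod_i(1-t\omega_i)_+\ge e^{-t}(1-t^2\|\omega\|_2^2)_+$, and
$$h_\omega(t)\le e^{-t}\min\{1,\ t^2\|\omega\|_2^2\}.\tag{11}$$
Integrating against $dt/t$ gives $F_K-I_K\le\|\omega\|_2^2$.

We have shown that $F_K-\log Z\le1-\gamma+\log\bar R$. Markov's inequality gives the tail bound. Since $(\log y)_+\le y/e$, the overshoot is at most $1-\gamma+1/e<1$.

Suppose that $\mathbb ER^2<\infty$, and put $Y_K=K^{-1}\sum_iR_i^2$. We always have $\|\omega\|_2^2\le1$, and on $\{\bar R\ge1/2\}$ we have $\|\omega\|_2^2\le4Y_K/K$. Therefore
$$K\,\mathbb E(F_K-I_K)^2\le\mathbb E\big[4Y_K\min\{1,4Y_K/K\}\big]+K\,\mathbb P(\bar R<1/2).$$
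The first term tends to zero because $Y_K$ converges in $L^1$ and is thus uniformly integrable. For the second, $\mathbb Ee^{-\lambda R}\le\exp(-\lambda+\lambda^2\mathbb ER^2/2)$ for $\lambda\ge0$. Chernoff's method then gives $\mathbb P(\bar R<1/2)\le\exp(-K/(8\mathbb ER^2))$.

The limit law follows from the central limit theorem for $\bar R$, the delta method and Slutsky's lemma. ∎

### A.4 Proof of Theorem 3

Averaging over permutations preserves expectations under i.i.d. laws, so we may assume that $G$ is symmetric. Put $D=G-F_K$. For every finitely supported law, the hypothesis and the validity of $G$ give
$$0\le\mathbb ED\le\operatorname{gap}(F_K).\tag{12}$$

Fix $w$ and let $M=\max_iw_i$. If $w$ is constant, applying (12) to the point mass at $M$ gives $D(w)=0$. Otherwise let $v_1<\dots<v_r$ be the distinct entries of $w$ below $M$. For $a\in(0,\infty)^r$ and $\varepsilon>0$, consider the law on $(M,v_1,\dots,v_r)$ with probabilities proportional to $(1,\varepsilon a_1,\dots,\varepsilon a_r)$. Write $|a|=\sum_ja_j$.

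The integrand in (8) vanishes for $t\le1/M$ and for $t\ge1/v_1$. Between these values, $\mathbb E(1-tW)_+\le\mathbb P(W<M)\le\varepsilon|a|$. Thus
$$\operatorname{gap}(F_K)\le(\varepsilon|a|)^K\log(M/v_1).$$

For a multi-index $n$ with $|n|\le K$, let $D_n$ be the value of $D$ on a tuple with $n_j$ copies of $v_j$ and $K-|n|$ copies of $M$. Then
$$(1+\varepsilon|a|)^K\,\mathbb ED=\sum_{|n|\le K}\binom{K}{K-|n|,n_1,\dots,n_r}D_n\,a^n\varepsilon^{|n|}.$$
By (12), this polynomial in $\varepsilon$ is $O(\varepsilon^K)$ as $\varepsilon\downarrow0$. Its coefficients of order less than $K$ therefore vanish. Each of them is a polynomial in $a$ that vanishes on $(0,\infty)^r$, so $D_n=0$ whenever $|n|<K$.

The tuple $w$ contains $M$, so it corresponds to such an $n$. Hence $D(w)=0$. ∎

### A.5 Proof of Theorem 4

Fix a law with mean $Z$. The function $w\mapsto G(Zw)-\log Z$ is again a $K$-sample bound with overshoot at most $B$, so we may assume $Z=1$. Put
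$$L=20BK,\qquad\theta=\mathbb P(W>L),\qquad s=\mathbb E[W\mathbf 1\{W>L\}].$$
The claim is trivial if $s=0$. Otherwise put $x=K\theta/s$. Since $s\ge L\theta$, we have $0<x\le1/(20B)$.

Let $\nu_0$ and $\nu_1$ be the laws of $W$ conditioned on $W\le L$ and on $W>L$. Both belong to $\mathcal W$, and their means are $Z_0=(1-s)/(1-\theta)\le1$ and $Z_1=s/\theta$. Let $E$ be the event that some $W_i$ exceeds $L$. Then $\mathbb P(E)\le K\theta=xs\le x$.

**No large weight is observed.** Conditionally on $E^c$, the weights are i.i.d. from $\nu_0$. Moreover,
$$\log Z_0\le Z_0-1\le-(s-\theta)\le-s(1-x).$$
Validity of $G$ for $\nu_0$ gives
$$\mathbb E[G\mathbf 1_{E^c}]\le\mathbb P(E^c)\log Z_0\le-s(1-x)^2.$$

**A large weight is observed.** Let $\nu'=(1-1/K)\nu_0+\nu_1/K$. Its mean $Z'$ is at most $1+1/x$. On a tuple with $j\ge1$ entries above $L$, the density of the original product law with respect to $(\nu')^{\otimes K}$ is
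$$(K\theta)^j\Big(\frac{1-\theta}{1-1/K}\Big)^{K-j}\le K\theta\,(1-1/K)^{-(K-1)}\le e\,xs.$$
Pointwise, $G\le\log(1+1/x)+(G-\log Z')_+$. The overshoot condition for $\nu'$ therefore gives
$$\mathbb E[G\mathbf 1_E]\le xs\log(1+1/x)+e\,xsB.$$

Adding the two estimates,
$$\operatorname{gap}(G)\ge s\big[(1-x)^2-x\log(1+1/x)-eBx\big].$$
The function $x\log(1+1/x)$ is increasing, and $x\le Bx\le1/20$. The bracket is thus at least $0.95^2-(\log21+e)/20>1/2$. Finally, $s\ge\tau(L)$. ∎

### A.6 Proof of Theorem 5

**Lower bounds.** For $L\ge2$, let $W=L$ with probability $\theta$ and $W=1$ otherwise. When $\theta=L^{-p}$ we have $1\le Z\le2$, $\mathbb ER^p\le2$ and $\Delta\le\log2$, so this law belongs to the class.

For part 1, take $L=41BK$ and $\theta=L^{-p}$. Then $L/Z>20BK$, and Theorem 4 gives a gap of at least $L^{1-p}/4$. The matching upper bound follows from (4) and Theorem 2.

For part 2, let $G$ be proper and put $L=100K^2\log K$, so that $K^2\log L\le L/10$. The function $g(\theta)=\mathbb EG$ is a polynomial of degree at most $K$. Validity and properness give $g(0)=0$ and $0\le g\le\log L$ on $[0,1]$.

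Markov's inequality for polynomials states that a polynomial of degree at most $K$, mapping $[0,1]$ into an interval of length $\ell$, has derivative at most $K^2\ell$ in absolute value on $[0,1]$. Hence $g(\theta)\le\theta K^2\log L\le\theta L/10$. At $\theta=L^{-p}$,
$$\operatorname{gap}(G)\ge\log\big(1+\theta(L-1)\big)-\frac{\theta L}{10}\ge\frac{\theta L}4-\frac{\theta L}{10}\ge\frac{L^{1-p}}7 .$$

**Upper bound in part 2.** Constants below depend only on $p$ and $A$. Let $r=\lfloor p\rfloor+1$. For $K<r$, the bound $\log w_1$ suffices. For $K\ge r$, put $m=\lfloor K/r\rfloor$ and
$$Q(s)=\frac{1-T_m(1-2s)}{2m^2s},$$
where $T_m$ is the Chebyshev polynomial. This is a polynomial of degree $m-1$, and
$$Q(\sin^2\alpha)=\Big(\frac{\sin m\alpha}{m\sin\alpha}\Big)^2.$$
Thus $0\le Q(s)\le\min\{1,(m^2s)^{-1}\}$ on $[0,1]$. The inequalities $2y/\pi\le\sin y\le y$ on $[0,\pi/2]$ also give $Q(s)\ge4/\pi^2$ for $s\le m^{-2}$.

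Define
$$P(x)=\frac{\int_0^xQ(1-y)^r\,dy}{\int_0^1Q(y)^r\,dy}=\sum_{j=1}^Kc_jx^j .$$
The degree of $P$ is $r(m-1)+1\le K$. We have $\sum_jc_j=P(1)=1$ and
$$0\le P'(1-s)\le Cm^2\min\{1,(m^2s)^{-r}\}\qquad(0\le s\le1).\tag{13}$$

Let $G(w)=\sum_jc_jF_j(w_1,\dots,w_j)$. By (2),
$$\operatorname{gap}(G)=\int_0^\infty\big[P(\varphi(t))-P(\psi(t))\big]\frac{dt}t\ \ge\ 0,$$
so $G$ is a $K$-sample bound. If $W\ge a$ almost surely, then $\varphi(t)\le(1-ta/Z)_+$. Monotonicity of $P$ and (7) give $\operatorname{gap}(G)\le\sum_jc_j\log(Z/a)=\log(Z/a)$. Hence $G$ is proper.

By (10) and (13), the integral over $(0,1/L_0]$ is at most
$$C\int_0^\infty t^{p-1}m^2\min\{1,(m^2t/2)^{-r}\}\,dt\le C'm^{2-2p},$$
where the integral converges because $r>p$. For $t>1/L_0$ we have $\psi(t)\le\varphi(t)\le1-1/(2L_0)$. By (13), this range contributes at most
$$Cm^{2-2r}\int_0^\infty(\varphi-\psi)\frac{dt}t=Cm^{2-2r}\Delta.$$
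Since $\Delta\le A$ and $m\ge K/(2r)$, the gap is $O(K^{2-2p})$. ∎

### A.7 Proof of Proposition 2

By scaling, assume $Z=1$. For a symmetric function $g$, we have $\mathbb E^*g=\mathbb E[W_1g]=\mathbb E[\bar Wg]$. In particular $\mathbb E^*I_K=\mathbb E[\bar W\log\bar W]$, which is the pointwise form of the identity in [20].

Let $f_t(x)=(1-tx)_+^K$. For $x>0$,
$$\int_0^\infty f_t''(x)\frac{dt}{Kt^2}=(K-1)\int_0^{1/x}(1-tx)^{K-2}dt=\frac1x .$$
Taylor's formula with integral remainder and Tonelli's theorem give
$$x\log x-x+1=\int_0^\infty\big[f_t(x)-f_t(1)-f_t'(1)(x-1)\big]\frac{dt}{Kt^2},$$
with a nonnegative integrand. Substituting $x=\bar W$ and using $\mathbb E\bar W=1$,
$$\mathbb E^*I_K=\int_0^\infty\big[\mathbb Ef_t(\bar W)-\psi(t)^K\big]\frac{dt}{Kt^2}.$$

By (11), the correction $I_K-F_K^+$ lies in $[0,1]$. A change of variables gives
$$\bar w\,\big(I_K(w)-F_K^+(w)\big)=\int_0^\infty\Big[f_t(\bar w)-\prod_i(1-tw_i)_+\Big]\frac{dt}{Kt^2}.$$
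We take expectations and subtract this finite quantity from $\mathbb E^*I_K$. The result is
$$\mathbb E^*F_K^+=\int_0^\infty\big[\varphi(t)^K-\psi(t)^K\big]\frac{dt}{Kt^2}\ \ge\ 0.$$

For the upper bound, suppose that $A=\mathbb ER^p$ is finite, and note that $A\ge1$. The inequalities (10) do not require $\Delta<\infty$. Splitting the last integral at $1/L_0$ bounds it by
$$A\int_0^\infty t^{p-2}e^{-(K-1)t/2}\,dt+\frac{L_0}Ke^{-K/(2L_0)}.$$
The first term is at most $4^{p-1}\Gamma(p-1)AK^{1-p}$. For $p\ge2$ there is a constant $C_p'$ with $ye^{-1/(2y)}\le C_p'y^{p-1}$ for all $y>0$. Since $L_0^{p-1}=2A$, the second term is at most $2C_p'AK^{1-p}$. ∎
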